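# Uniform Inference on Spatial Panel Networks without Sparsity: How Many Links Must Be Known?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spatial autoregressive parameter in a panel of $p$ units and $n$ periods when only $m$ links of the recorded adjacency matrix are known to be correct. The rest of the network may be dense and of full rank. It is restricted only by the usual bounds on row and column sums. If $\log^3p=o(n)$, uniformly valid confidence intervals of length $O_{\mathrm P}(n^{-1/2})$ exist if and only if $p=O(mn)$. A twice-debiased estimator converges at the rate
$$\sqrt{\frac1n\log\Big(1+\frac{n+p}{mn}\Big)}+\Big(\frac{\log(p\vee n)}n\Big)^{3/4},$$
which can be faster than root-$n$ even when $p$ greatly exceeds $n$. This rate is minimax, logarithms included, when $p\ge n^{4/3}$ grows polynomially and $m\le p(\log p/n)^{1/4}$. If $m$ is a fixed fraction of $p$, the upper bounds need no restriction on column sums, so dominant units are allowed.

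*Keywords*: dense networks, higher-order debiasing, minimax rate, missing links, spatial panel data

## 1 Introduction

Spatial autoregressions measure how strongly outcomes propagate along a network. Their classical theory takes the adjacency matrix as known and limits dependence by bounding row and column sums (Kelejian and Prucha, 1998; Lee, 2004). Recorded networks, however, are usually incomplete. Lewbel et al. (2024) show that link errors can be ignored when they are sufficiently rare. Larger errors can be handled with information on the distribution of the network (Boucher and Houndetoungan, 2025), or examined through sensitivity diagnostics (Hoshino, 2026).

With panel data, the missing part of the network can be estimated (Lam and Souza, 2020; de Paula et al., 2025). Our starting point is Chernozhukov, Huang and Wang (2021), henceforth CHW. They write the interaction matrix as $\rho W+\Delta$, where $W$ is recorded and $\Delta$ is unknown, and they identify $\rho$ from one link that is known to be correct. Their debiased GMM theory requires sparsity of $\Delta$ and of several inverse matrices. Production, trade and financial networks often consist of many weak ties, which makes such conditions hard to defend. Li, de Paula and Wang (2026) therefore allow dense errors, but require the true network to be low-rank plus sparse.

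Results for regression suggest that some structure of this kind is needed. A bounded row sum is an $\ell_1$ bound. It gives approximate sparsity only with the boundary index $1/2$, at which Bradic et al. (2019) show that root-$n$ estimation of a coefficient is impossible. Related obstructions appear in Ren et al. (2015) and Cai and Guo (2017).

In this paper, we show that inference on $\rho$ needs neither sparsity nor low rank, provided enough links are known. We call a correctly recorded link an *anchor*, and let $m$ be the number of disjoint anchors. There are three contributions.

First, we find the threshold for root-$n$ inference: it is possible exactly when $p=O(mn)$. One anchor for every $n$ units suffices.

Second, we construct an estimator with feasible standard errors that is faster than root-$n$ when anchors are plentiful. If $m\asymp p$, the only bounds it needs on the network are implied by the stationarity condition of CHW. They conjecture that dominant units do not obstruct identification. In this regime, such units also leave our rate and confidence intervals intact.

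Third, we prove matching lower bounds. For $n^{4/3}\le p\le n^{O(1)}$, the minimax rate has three regimes.

| Number of anchors | Minimax rate for $\rho$ |
|---|---|
| $1\le m\le p/n$ | $\sqrt{n^{-1}\log\{1+p/(mn)\}}$ |
| $p/n\le m\le p/\sqrt{n\log^3n}$ | $n^{-1}\sqrt{p/m}$ |
| $p/\sqrt{n\log^3 n}\le m\le p(\log n/n)^{1/4}$ | $(\log n/n)^{3/4}$ |

The first two rates come from undetectable paths of length two between the endpoints of an anchor. The third comes from paths of length three. For still larger $m$, the upper bound $(\log n/n)^{3/4}$ remains valid, but we do not determine the exact rate.

Our correction belongs to the family of second-order influence functions of Robins et al. (2008), with separate subsamples as in Newey and Robins (2018). The closest construction is the triple Lasso of Chetverikov et al. (2026). They observe that a full second-order correction adds noise of order $\sqrt p/n$, and they sparsify it. In a network, this noise averages over the anchors. The third-order bias then becomes the obstacle, and we control it by imposing moment restrictions on submatrices.

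The results have two costs relative to CHW. We work with independent, sub-Gaussian periods; Appendix B treats mixing data. Also, our preliminary estimator solves a linear program whose size is quasi-polynomial at the root-$n$ rate and larger at faster rates.

We use the following notation. For a vector, $|\cdot|_q$ is the $\ell_q$ norm, and $\iota_j$ is the $j$-th coordinate vector. For a matrix, $|\cdot|_\infty$ and $|\cdot|_1$ are the largest absolute row and column sums, while $|\cdot|_{\max}$, $|\cdot|_2$ and $|\cdot|_F$ are the entrywise maximum, spectral and Frobenius norms. For a random variable, $\|\cdot\|_q$ is the $L_q$ norm. The letters $c,C$ denote positive constants that depend only on the constant $K$ introduced below. We set
$$P_n=p\vee n,\qquad \lambda=\sqrt{\log P_n/n}.$$

Section 2 describes the model and the estimator. Section 3 states the results. Appendix A contains the proofs, and Appendix B discusses extensions.

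## 2 Model and Estimation

### 2.1 Model Specification

For $t=1,\dots,n$, we observe outcomes $y_t\in\mathbb R^p$ and covariates $u_t\in\mathbb R^p$ satisfying
$$y_t=Ay_t+\operatorname{diag}(\beta)u_t+\varepsilon_t,\qquad A=\rho W+\Delta. \tag{1}$$
The matrix $W$ is known, and both $W$ and $\Delta$ have zero diagonals. The slopes $\beta_j$ may differ across units.

We are given anchors $(j_a,k_a)$, $a=1,\dots,m$, involving $2m$ distinct units, such that
$$w_a:=W_{j_ak_a}\ne0,\qquad \Delta_{j_ak_a}=0.$$
We take $1\le m\le p/4$. The identifying assumption of CHW is the case $m=1$. In their simulations every recorded link is correct, so any set of disjoint recorded links could serve as anchors. Here no other entry of $W$ is trusted.

Put $\Theta=\operatorname{diag}(\beta)^{-1}(\mathbf I-A)$ and $e_t=\operatorname{diag}(\beta)^{-1}\varepsilon_t$. Then
$$\Theta y_t=u_t+e_t.$$
The vector $u_t$ supplies the instruments for every equation. Write $\Sigma=\mathsf E(u_tu_t^\top)$ and $G=\mathsf E(y_tu_t^\top)=\Theta^{-1}\Sigma$. These moments identify $\Theta$, and hence $\rho=-\Theta_{j_ak_a}/(w_a\Theta_{j_aj_a})$.

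### 2.2 Estimation

For an integer $h\ge1$, define
$$\mathcal X_h=\{x\in\mathbb R^p:|x|_1\le1,\ |x|_\infty\le1/h\},\qquad |M|_{(h)}=\max_{x,z\in\mathcal X_h}x^\top Mz.$$
Thus $|M|_{(1)}=|M|_{\max}$. For $h\le p$, the norm is the largest average of an $h\times h$ submatrix, after any sign changes of its rows and columns. It is a signed version of the scan statistic of Butucea and Ingster (2013).

Fix an integer $1\le h\le1/\lambda$ and a threshold $\tau\ge0$. Form three disjoint folds of $n_0=\lfloor n/3\rfloor$ periods, with sample averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$.

**1. [Estimation]** Select, measurably, matrices $\hat\Theta,\hat\Upsilon$ such that, for $i\in\{1,h\}$,
$$\big|\mathbb E_1\{(u_t-\hat\Theta y_t)u_t^\top\}\big|_{(i)}\le\frac{C_0\lambda}{\sqrt i},\qquad 
\big|\mathbf I-\mathbb E_1(u_tu_t^\top)\hat\Upsilon\big|_{(i)}\le\frac{C_0\lambda}{\sqrt i}. \tag{2}$$
Require also $|\hat\Theta|_\infty\le2K^2$ and $|\hat\Upsilon|_1\vee|\hat\Upsilon|_\infty\le K$. If $m<p/K$, add the constraint $|\hat\Theta|_1\le2K^2$. If there is no solution, use zero matrices.

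**2. [Debiasing the instruments]** The matrix $\hat B=\hat\Upsilon\hat\Theta$ approximates $G^{-1}$. Apply one Newton–Schulz step on the second fold:
$$\tilde B=\hat B\{2\mathbf I-\mathbb E_2(y_tu_t^\top)\hat B\}.$$
Obtain $\tilde B_\tau$ by applying $x\mapsto\operatorname{sign}(x)(|x|-\tau)_+$ to each entry.

**3. [Debiasing the coefficients]** With residuals $\hat r_t=u_t-\hat\Theta y_t$, set
$$\check\Theta=\hat\Theta+\mathbb E_3(\hat r_tu_t^\top)\tilde B_\tau,\qquad 
\hat\phi=\frac1m\sum_a\check\Theta_{j_aj_a},\qquad 
\check\rho=-\frac1{m\hat\phi}\sum_a\frac{\check\Theta_{j_ak_a}}{w_a}.$$
If $\hat\phi=0$, replace it by one.

**4. [Inference]** When $\tau=0$, let $\hat s^2$ be the third-fold sample variance of
$$\frac1m\sum_a\hat r_{j_a,t}\,u_t^\top\tilde B(\check\rho\,\iota_{j_a}+w_a^{-1}\iota_{k_a}).$$
The standard error is $\hat\sigma=\hat s/(\sqrt{n_0}\,|\hat\phi|)$.

**REMARK 2.1** (Tuning Parameters). For $h=1$, the constraints (2) are of the Dantzig and CLIME types (Candès and Tao, 2007; Cai et al., 2011). In general, Step 1 is a linear feasibility problem of size $p^{O(h)}$. For point estimation we use
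$$\tau=C_1\sqrt{n^{-1}\log\{1\vee p/(mn)\}}, \tag{3}$$
which is zero when $p\le mn$. Collier et al. (2017) use thresholds of this kind for functionals of sparse vectors. The constants $C_0,C_1$ are chosen sufficiently large, depending only on $K$.

## 3 Main Results

Fix $K\ge4$. Both $p$ and $m$ may depend on $n$.

**(A1)** (Sampling) The pairs $(u_t,\varepsilon_t)$ are i.i.d., with $u_t=\Gamma_u\xi_t$ and $\varepsilon_t=\Gamma_\varepsilon\eta_t$. The unknown $p\times p$ matrices $\Gamma_u,\Gamma_\varepsilon$ have singular values in $[1/K,K]$. The $2p$ coordinates of $(\xi_t,\eta_t)$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

**(A2)** (Relevance) We have $|\Sigma|_\infty\vee|\Sigma^{-1}|_\infty\le K$. All $\beta_j$ and $|w_a|$ lie in $[1/K,K]$.

**(A3)** (Bounded Interactions) We have $|A|_\infty\vee|(\mathbf I-A)^{-1}|_\infty\le K$. If $m<p/K$, also $|A|_1\vee|(\mathbf I-A)^{-1}|_1\le K$.

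**(A4)** (Dimension) $\log^3P_n=o(n)$.

Assumption (A1) allows unequal variances and cross-sectional correlation. Anchor weights of another common order can be brought within (A2) by rescaling $W$ and $\rho$. For $K$ large enough, the row bounds in (A3) follow from the stationarity condition $|A|_\infty\le c_0<1$. No matrix is assumed sparse or of low rank.

Let $\mathcal P$ be the set of laws satisfying (1), the anchor restrictions and (A1)–(A3). The upper bounds below hold along every sequence of laws in $\mathcal P$, and hence uniformly. Define
$$\sigma_n=\frac1n\sqrt{\frac{n+p}m},\qquad r_n=\sqrt{\frac1n\log\Big(1+\frac{n+p}{mn}\Big)}.$$

### 3.1 Consistency of the Preliminary Estimator

We measure the errors of Step 1 by
$$R=\mathbf I-\hat\Theta\Theta^{-1},\qquad F=\mathbf I-\Sigma\hat\Upsilon,\qquad T=\mathbf I-(\mathbf I-F)(\mathbf I-R).$$

**LEMMA 3.1** (Preliminary Rates). *Under (A1)–(A4), with probability tending to one,*
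$$|R|_\infty\vee|T|_\infty\le C,\qquad |R|_{\max}\vee|T|_{\max}\le C\lambda,\qquad |T|_{(h)}\le C\lambda/\sqrt h.$$
*If $m<p/K$, then also $|R|_1\vee|T|_1\le C$.*

The row sums of these errors need not vanish. Multiplying by another error matrix therefore does not improve the entrywise bound $C\lambda$. The gain comes from the last inequality. In a product of three errors, the outer factors supply vectors that are spread over many coordinates, so the middle factor is measured in $|\cdot|_{(h)}$.

### 3.2 Inference Theory for the Debiased Estimator

**THEOREM 3.1** (Asymptotic Normality). *Assume (A1)–(A4) and $\sigma_n\to0$, and take $\tau=0$. Then*
$$\check\rho-\rho=\hat\sigma\mathcal Z_n+b_n,\qquad \mathcal Z_n\xrightarrow{d}\mathrm N(0,1).$$
*For a constant $C_2$ depending only on $K$, with probability tending to one,*
$$C_2^{-1}\sigma_n\le\hat\sigma\le C_2\sigma_n,\qquad |b_n|\le C_2\lambda/\sqrt h.$$

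Let $c_\alpha$ be the $1-\alpha/2$ standard normal quantile. By the theorem,
$$\check\rho\pm\big(c_\alpha\hat\sigma+C_2\lambda/\sqrt h\big) \tag{4}$$
has uniform asymptotic coverage at least $1-\alpha$. If $\lambda/\sqrt h=o(\sigma_n)$, the ordinary interval $\check\rho\pm c_\alpha\hat\sigma$ has asymptotically exact coverage. For example, this holds if $m\asymp p/n$ and $h/\log P_n\to\infty$.

**THEOREM 3.2** (Rate of Convergence). *Under (A1)–(A4), with the threshold (3),*
$$\check\rho-\rho=O_{\mathrm P}\big(r_n+\lambda/\sqrt h\big).$$
*In particular, $h=\lfloor1/\lambda\rfloor$ gives the rate $r_n+(\log P_n/n)^{3/4}$.*

### 3.3 Minimax Optimality

Define the minimax error by
$$\mathcal R_n=\inf\Big\{r>0:\ \sup_{\mathrm P\in\mathcal P}\mathrm P(|\hat\rho-\rho|>r)\le\tfrac14\ \text{ for some estimator }\hat\rho\Big\}.$$

**THEOREM 3.3** (Lower Bounds). *Assume (A4). For all large $n$:*

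*(i) $\mathcal R_n\ge c\,r_n$.*

*(ii) If $n^{4/3}\le p\le n^{\bar c}$ for a fixed $\bar c$, then*
$$\mathcal R_n\ge c'\min\Big\{\Big(\frac{\log n}n\Big)^{3/4},\ \frac{p\log n}{mn}\Big\},$$
*where $c'>0$ depends only on $K$ and $\bar c$.*

*Both bounds hold in the Gaussian submodel with $\Sigma=\mathbf I$, all $\beta_j=1$, and $|A|_1\vee|A|_\infty\le1/3$.*

The lower bounds thus persist when the instruments are randomized and their direct effects are known.

**COROLLARY 3.1** (Threshold for Root-$n$ Inference). *Assume (A4) and fix $0<\alpha<1/4$. The following are equivalent.*

*(a) $p=O(mn)$.*

*(b) Some estimator of $\rho$ is root-$n$ consistent uniformly over $\mathcal P$.*

*(c) Some interval has asymptotic coverage at least $1-\alpha$ and length $O_{\mathrm P}(n^{-1/2})$, uniformly over $\mathcal P$.*

**COROLLARY 3.2** (Minimax Rate). *If $n^{4/3}\le p\le n^{\bar c}$ and $m\le p(\log p/n)^{1/4}$, then*
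$$\mathcal R_n\asymp\sqrt{\frac1n\log\Big(1+\frac p{mn}\Big)}+\Big(\frac{\log n}n\Big)^{3/4}.$$
*For any $p$ satisfying (A4), $\mathcal R_n\asymp r_n$ whenever $r_n\ge\lambda^{3/2}$.*

# Appendix

## A Detailed Proofs

### A.1 Some Useful Lemmas

**LEMMA A.1** (Quadratic Forms). *Let $f_t=(u_t^\top,e_t^\top)^\top$, and let $M$ be a nonrandom matrix of conformable size. For each fold $i$ and each $x>0$,*
$$\mathrm P\big(|(\mathbb E_i-\mathsf E)f_t^\top Mf_t|>x|M|_F\big)\le2e^{-cn(x^2\wedge x)}.$$
*Moreover,*
$$\|f_t^\top Mf_t-\mathsf Ef_t^\top Mf_t\|_4\le C|M|_F,\qquad \big\||Mf_t|_2\big\|_8\le C|M|_F,\qquad \operatorname{Var}(u_t^\top Me_t)\ge c|M|_F^2.$$

*Proof.* For a vector $\xi$ with independent centered coordinates of sub-Gaussian norm at most $K$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that
$$\mathrm P(|\xi^\top M\xi-\mathsf E\xi^\top M\xi|>x)\le2\exp\{-c\min(x^2/|M|_F^2,\ x/|M|_2)\}.$$
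The vector $f_t$ is the image of such a vector under a map of bounded spectral norm. Applying the inequality to a whole fold gives the first claim. Integrating it for one period gives the second. The third follows from the second with $M^\top M$ in place of $M$. The last variance equals $|\Gamma_u^\top M\operatorname{diag}(\beta)^{-1}\Gamma_\varepsilon|_F^2$. ∎

**LEMMA A.2** (The Sets $\mathcal X_i$). *Let $i\in\{1,h\}$.*

*(a) The set $\mathcal X_i$ has at most $(2p)^i$ extreme points, each of Euclidean norm at most $i^{-1/2}$.*

*(b) If $|M|_1\vee|M|_\infty\le C$, then $M$ and $M^\top$ map $\mathcal X_i$ into $C\mathcal X_i$.*

*(c) If $|M|_\infty\le C$, then $M^\top$ maps $\mathcal X_1$ into $C\mathcal X_1$. If also $|M|_{\max}\le C\lambda$, it maps $\mathcal X_1$ into $C\mathcal X_h$.*

*Proof.* An extreme point has $i\wedge p$ nonzero coordinates, each equal to $\pm1/i$. Parts (b) and (c) follow by bounding the $\ell_1$ and $\ell_\infty$ norms of the image, using $\lambda\le1/h$ in (c). ∎

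### A.2 Proofs of Section 3.1

*Proof of Lemma 3.1.* By (A2)–(A3), $|\Theta|_\infty\le2K^2$ and $|\Theta^{-1}|_\infty\le K^2$. The same bounds hold for column sums when $m<p/K$.

Put $Z_u=\mathbb E_1(u_tu_t^\top)-\Sigma$ and $Z_e=\mathbb E_1(e_tu_t^\top)$. Apply Lemma A.1 to each pair of extreme points of $\mathcal X_i$, with $x=C_*\lambda\sqrt i=o(1)$. For large $C_*$, a union bound shows that, with probability tending to one,
$$|Z_u|_{(i)}\vee|Z_e|_{(i)}\le C_*\lambda/\sqrt i,\qquad i\in\{1,h\}.$$
At $(\Theta,\Sigma^{-1})$, the two matrices in (2) are $-Z_e$ and $-Z_u\Sigma^{-1}$. Step 1 is therefore feasible on this event if $C_0\ge KC_*$.

The stated row and column bounds follow from the constraints in Step 1, which also give $|F|_1\vee|F|_\infty\le C$. Next,
$$F=\{\mathbf I-\mathbb E_1(u_tu_t^\top)\hat\Upsilon\}+Z_u\hat\Upsilon,$$
so $|F|_{(i)}\le C\lambda/\sqrt i$ by Lemma A.2(b).

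Since $\hat r_t=-e_t+R(u_t+e_t)$, we have
$$R=\{\mathbb E_1(\hat r_tu_t^\top)+Z_e-R(Z_u+Z_e)\}\Sigma^{-1}.$$
Lemma A.2 with $i=1$ gives $|R|_{\max}\le C\lambda$. The second part of Lemma A.2(c) now applies to $R$, and the same identity gives $|R|_{(h)}\le C\lambda/\sqrt h$. Finally, $T=R+F-FR$ and $|FR|_{(i)}\le C|R|_{(i)}$. ∎

### A.3 Proofs of Section 3.2

Throughout this subsection, we condition on a first fold for which the bounds of Lemma 3.1 hold.

#### A.3.1 Linearization

Define
$$Z=\mathbb E_2\{(u_t+e_t)u_t^\top\}-\Sigma,\qquad \Lambda=\Sigma^{-1}(\mathbf I-T),\qquad \bar B=\Sigma^{-1}(\mathbf I-T^2)\Theta.$$
Then $\hat B=\Lambda\Theta$ and $\mathbb E_2(y_tu_t^\top)=\Theta^{-1}(\Sigma+Z)$. Hence
$$\tilde B=\bar B-\Lambda Z\hat B.$$
Since $\hat\Theta=\Theta-R\Theta$, we obtain the exact expansion
$$\check\Theta-\Theta=-RT^2\Theta-R(\mathbf I-T)Z\hat B+R\Sigma(\tilde B_\tau-\tilde B)+\{\mathbb E_3(\hat r_tu_t^\top)-R\Sigma\}\tilde B_\tau. \tag{A.1}$$
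The last term has mean zero given the first two folds.

Let $S=(\iota_{j_1},\dots,\iota_{j_m})$ and $V=(v_1,\dots,v_m)$, and put $\ell(M)=m^{-1}\operatorname{tr}(S^\top MV)$. We need two choices of $V$:

- $v_a=\rho\,\iota_{j_a}+w_a^{-1}\iota_{k_a}$, which defines $\ell_{\rm num}$;
- $v_a=\iota_{j_a}$, which defines $\ell_{\rm den}$.

Since $|\rho|\le K^2$, both choices satisfy $|V|_1\vee|V|_\infty\le C$ and $|v_a|_\infty\ge1/K$. The bounds below apply to both. The anchor restrictions give
$$\ell_{\rm num}(\Theta)=0,\qquad \ell_{\rm den}(\Theta)\in[1/K,K],\qquad 
\check\rho-\rho=-\frac{\ell_{\rm num}(\check\Theta-\Theta)}{\ell_{\rm den}(\check\Theta)}. \tag{A.2}$$

**LEMMA A.3.** *Let $X=MV$, where $M$ is one of $\Theta$, $T\Theta$, $\hat B$, $\bar B$. Then $\sum_a|X_{\cdot a}|_1\le Cm$ and $|X|_F^2\le Cm$. If $|M'|_\infty\le C$ and $|M'|_{\max}\le C\lambda$, then*
$$|XS^\top M'|_F^2\le Cm\lambda.$$

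*Proof.* In all cases $|X|_\infty\le C$. If $m<p/K$, each column of $X$ has bounded $\ell_1$ norm. If $m\ge p/K$, summing over rows bounds the sum of all absolute entries by $Cp\le CKm$. This proves the first claim, and it follows that $\sum_l|X_{l\cdot}|_1^2\le Cm$. That sum bounds $|X|_F^2$. Each row of $M'$ has squared Euclidean norm at most $C\lambda$, so the last claim follows from the triangle inequality, row by row. ∎

**LEMMA A.4** (Remainders). *We have*
$$|\ell(RT^2\Theta)|\le C\lambda/\sqrt h,\qquad \ell\{R(\mathbf I-T)Z\hat B\}=O_{\mathrm P}\big(\sqrt{\lambda/(mn)}\big).$$

*Proof.* Write
$$\ell(RT^2\Theta)=\frac1m\sum_a(R^\top\iota_{j_a})^\top T\,(T\Theta v_a).$$
By Lemma A.2(c), $R^\top\iota_{j_a}\in C\mathcal X_h$. Also $|T\Theta v_a|_\infty\le C\lambda|\Theta v_a|_1$. Therefore
$$T\Theta v_a\in\big(|T\Theta v_a|_1+C|\Theta v_a|_1\big)\mathcal X_h.$$
By Lemma A.3, these scale factors sum to at most $Cm$. The first remainder is thus at most $C|T|_{(h)}$.

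The second remainder is $m^{-1}\operatorname{tr}(Z\hat BVS^\top M')$ with $M'=R-RT$. Here $|M'|_\infty\le C$ and
$$|M'|_{\max}\le|R|_{\max}+|R|_\infty|T|_{\max}\le C\lambda.$$
This remainder has mean zero. By Lemmas A.1 and A.3, its variance is at most $C\lambda/(mn)$. ∎

**LEMMA A.5** (Size of the Instruments). *Let $Q=\tilde BV$ and $\bar m=m(1+p/n)$. With probability tending to one, $c\bar m\le|Q|_F^2\le C\bar m$. Moreover, $|QS^\top R|_F^2=O_{\mathrm P}(\lambda\bar m)$.*

*Proof.* Write $Q=\bar Q-\Lambda ZD$, with $\bar Q=\bar BV$ and $D=\hat BV$.

We first bound the nonrandom factors. By Lemma A.3, at least half of the indices $a$ satisfy $|\Theta v_a|_1\le C$. For these indices, both $\Sigma D_{\cdot a}$ and $\Sigma\bar Q_{\cdot a}$ are within $C\lambda$ of $\Theta v_a$ in the $\ell_\infty$ norm. Also,
$$|\Theta v_a|_\infty\ge|v_a|_\infty/|\Theta^{-1}|_\infty\ge c.$$
Hence $|D|_F^2\asymp|\bar Q|_F^2\asymp m$. Since $|T|_F^2\le Cp\lambda$ and $\lambda\to0$,
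$$|\Lambda|_F^2\asymp p,\qquad |\Lambda|_2^2\le C(1+p\lambda).$$

Now $\Lambda ZD=\mathbb E_2N_t$, where
$$N_t=\Lambda e_tu_t^\top D+\Lambda(u_tu_t^\top-\Sigma)D.$$
The two summands are uncorrelated. The first has expected squared Frobenius norm at least $c|\Lambda|_F^2|D|_F^2$. Together with Lemma A.1, this gives
$$\mathsf E|N_t|_F^2\asymp pm,\qquad \mathsf E|N_t|_F^4\le Cp^2m^2.$$
With the Frobenius inner product, every fixed $p\times m$ matrix $M$ satisfies
$$\mathsf E\langle M,N_t\rangle^2\le C|\Lambda^\top MD^\top|_F^2\le C(1+p\lambda)m|M|_F^2. \tag{A.3}$$

Expand
$$|Q|_F^2=|\bar Q|_F^2+\frac1{n_0^2}\sum_t|N_t|_F^2-2\,\mathbb E_2\langle\bar Q,N_t\rangle+\frac1{n_0^2}\sum_{t\ne t'}\langle N_t,N_{t'}\rangle.$$
The mean is of order $\bar m$. By the fourth-moment bound and (A.3), the three random terms have standard deviations at most constant multiples of
$$\frac{pm}{n^{3/2}},\qquad m\sqrt{\frac{1+p\lambda}n},\qquad m\sqrt{\frac pn}\sqrt{\frac{1+p\lambda}n}.$$
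Each is $O(\sqrt\lambda\,\bar m)$, because $1/n\le\lambda$. Chebyshev's inequality proves the first claim.

For the second, Lemmas A.1 and A.3 give
$$\mathsf E|QS^\top R|_F^2\le|\bar QS^\top R|_F^2+Cn^{-1}|\Lambda|_F^2|DS^\top R|_F^2\le C\lambda\bar m.\qquad∎$$

#### A.3.2 Proofs of the Upper Bounds

*Proof of Theorem 3.1.* The third term of (A.1) vanishes. Applying $\ell$ to the last term gives the centered third-fold average of
$$X_t=\frac1mu_t^\top QS^\top\hat r_t=-\frac1mu_t^\top QS^\top e_t+\frac1mu_t^\top QS^\top R(u_t+e_t). \tag{A.4}$$
Condition also on the second fold. By Lemma A.1, the $L_2$ and $L_4$ norms of the first summand are both of order $|Q|_F/m$. By Lemma A.5, the centered second summand is negligible in $L_4$ relative to the first.

Thus, with probability tending to one, the $X_t$ are conditionally i.i.d. with bounded kurtosis and variance of order $\bar m/m^2=n\sigma_n^2$. The Berry–Esseen theorem gives asymptotic normality of their standardized average. Chebyshev's inequality gives ratio consistency of their sample variance.

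The second remainder in Lemma A.4 is $o_{\mathrm P}(\sigma_n)$. It follows from (A.2) that $\hat\phi=\ell_{\rm den}(\Theta)+o_{\mathrm P}(1)$ and $\check\rho-\rho=o_{\mathrm P}(1)$.

The variable in Step 4 is $X_t^{\rm num}+(\check\rho-\rho)X_t^{\rm den}$. The two versions of $X_t$ have variances of the same order, so $\hat s^2$ is ratio consistent for the conditional variance of $X_t^{\rm num}$. The theorem follows from (A.2), with $b_n=\ell_{\rm num}(RT^2\Theta)/\hat\phi$. ∎

*Proof of Theorem 3.2.* If $p\le mn$, then $\tau=0$ and $r_n\asymp\sigma_n\to0$, so Theorem 3.1 applies.

Suppose $p>mn$. For large $n$ we have $m<p/K$, so all the column bounds are available. In particular, $|R|_2\le C$. The third term of (A.1) contributes at most $C\tau$ to $\ell(\check\Theta-\Theta)$.

Let $N=\Lambda Z\hat B$. The rows of $\Lambda$ and the columns of $\hat B$ have bounded Euclidean norms. Since $\tau\to0$, Lemma A.1 gives, for large $C_1$,
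$$\mathsf E(|N_{lk}|-\tau)_+^2\le\|N_{lk}\|_4^2\,\mathrm P(|N_{lk}|>\tau)^{1/2}\le\frac Cne^{-cn\tau^2}\le\frac{Cm}p.$$
We also have $|(\tilde B_\tau)_{lk}|\le|\bar B_{lk}|+(|N_{lk}|-\tau)_+$. Summing squares over all rows and the $2m$ anchor columns gives $\mathsf E|\tilde B_\tau V|_F^2\le Cm^2$.

Now use (A.4) with $\tilde B_\tau V$ in place of $Q$. It shows that the last term of (A.1) contributes $O_{\mathrm P}(n^{-1/2})$. Since $\tau+n^{-1/2}\asymp r_n\to0$, Lemma A.4 and (A.2) complete the proof. ∎

### A.4 Proofs of Section 3.3

#### A.4.1 A Gaussian Submodel

Consider
$$y_t-u_t=Hu_t+\nu_t,\qquad u_t\sim\mathrm N(0,\mathbf I), \tag{A.5}$$
where $\nu_t$ is independent of $u_t$ and has independent centered Gaussian coordinates with variances in $[1/2,1]$. Suppose the graph of $H$ is acyclic and $|H|_1\vee|H|_\infty\le1/4$. Then (1) holds with
$$\beta_j=1,\qquad A=\mathbf I-(\mathbf I+H)^{-1}=H-H^2+H^3-\cdots,\qquad \varepsilon_t=(\mathbf I+H)^{-1}\nu_t.$$
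The matrix $A$ has zero diagonal and $|A|_1\vee|A|_\infty\le1/3$, and (A1)–(A3) hold. The law belongs to $\mathcal P$ whenever $A_{j_ak_a}=\rho w_a$ for every $a$.

It suffices to find two mixtures of such laws, with $\rho=\pm\rho_*$, whose total variation distance is at most $1/4$. Every estimator then has error at least $|\rho_*|$ with probability at least $3/8$ under one of the mixtures. Hence $\mathcal R_n\ge|\rho_*|$.

Our mixtures have the form
$$H^\pm=\sum_{a=1}^m\big(\pm\theta_a\iota_{j_a}x_a^\top+H_a\big). \tag{A.6}$$
The pairs $(x_a,H_a)$ are independent across $a$ and independent of the covariates and noise. Each $x_a$ is symmetrically distributed, and rows $j_1,\dots,j_m$ of each $H_a$ vanish.

Let $U$ collect the covariates over all periods. Let $Y_a$ collect coordinate $j_a$ of $y_t-u_t$, and let $Y_*$ collect the coordinates outside $\{j_1,\dots,j_m\}$. Let $Y_*^{(a)}$ be $Y_*$ with the contributions $H_{a'}u_t$, $a'\ne a$, subtracted. Define the conditional mutual information
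$$I_a=I(Y_a;Y_*^{(a)}\mid U),$$
which does not depend on the sign in (A.6).

**LEMMA A.6** (Decoupling). *The mixtures $\mathbb P_\pm$ defined by (A.5)–(A.6) satisfy*
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\Big(2\sum_aI_a\Big)^{1/2}.$$

*Proof.* Under $\mathbb Q$, keep the law of $U$, and make $Y_1,\dots,Y_m,Y_*$ conditionally independent with their original conditional marginals. Since $x_a$ is symmetric, $\mathbb Q$ is the same for both signs. The chain rule gives
$$\operatorname{KL}(\mathbb P_\pm\|\mathbb Q)=\sum_aI(Y_a;Y_*,Y_1,\dots,Y_{a-1}\mid U).$$
Given $U$, the second argument is a function of $Y_*^{(a)}$ and of the pairs $(x_{a'},H_{a'})$ and noises $\nu_{j_{a'},t}$ with $a'\neq a$. These pairs and noises are independent of $(U,Y_a,Y_*^{(a)})$. By data processing, the $a$-th summand is at most $I_a$. Apply Pinsker's inequality to each sign. ∎

Both constructions below use the same random vectors. Given $\theta\to0$, set
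$$\delta=10^{-3},\qquad s=\lfloor\delta/\theta\rfloor,\qquad d=\lfloor p/(4s)\rfloor,\qquad \theta_a=\theta w_a/K.$$
We will always have $s\le p/4$, so $d\ge p/(8s)$. Choose disjoint sets $\mathcal L_1,\mathcal L_2$ of units outside the anchors, each consisting of $s$ groups of size $d$. A *pattern* on $\mathcal L_i$ is a vector with one entry $\pm1$ in each group and zeros elsewhere. Positions and signs are uniform and independent.

Let $x_1,\dots,x_m$ and $z_1,\dots,z_m$ be independent patterns on $\mathcal L_1$ and $\mathcal L_2$, respectively. The number of patterns using a given unit is binomial with mean $m/d$. It exceeds any $x\ge6m/d$ with probability at most $2^{-x}$. So, with probability at least $1-1/p$, no unit is used more than
$$\bar N=48ms/p+3\log p \tag{A.7}$$
times. Conditioning a prior on this event changes its mixture by at most $1/p$ in total variation. We may therefore compute information without conditioning, and check membership in $\mathcal P$ only on this event.

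#### A.4.2 Proof of Theorem 3.3(i)

First take $H=\pm\rho_*\sum_aw_a\iota_{j_a}\iota_{k_a}^\top$ and unit noise variances. Then $A=H$, and the divergence between the two laws is $2n\rho_*^2\sum_aw_a^2$. This gives $\mathcal R_n\ge c/\sqrt{mn}$, which proves the claim when $p<n$.

For $p\ge n$, we use hidden paths of length two, adapting the single-coefficient constructions of Ren et al. (2015) and Cai and Guo (2017). Put
$$\kappa=n\theta^2=\tfrac16\log\{1+p/(mn)\},\qquad H_a=\theta x_a\iota_{k_a}^\top.$$
Let $\nu_{j_a,t}$ have variance $1-s\theta_a^2$, and let all other noise variances equal one.

We have $\theta\le\lambda$. Also $\kappa\ge1/(12m)$, so $s\le\delta\sqrt{12mn}\le p/4$. On the event (A.7), every row and column sum of $H^\pm$ is at most
$$\theta(s\vee\bar N)\le12\delta+3\lambda\log p\le1/4$$
for large $n$, by (A4). Moreover, $A_{j_ak_a}=\mp s\theta\theta_a$. Thus $|\rho|=s\theta^2/K\asymp\theta$.

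Mutual information is at most the divergence from any product law. Hence $I_a$ is at most the divergence of $(U,Y_a,Y_*^{(a)})$ from the standard Gaussian law $\mathbb N$. Let $L_x$ be the likelihood ratio given $x_a=x$. Jensen's inequality gives
$$I_a\le\log\mathsf E_{x,x'}\mathsf E_{\mathbb N}(L_xL_{x'}),$$
where $x,x'$ are independent patterns. Write $\omega=x^\top x'$. Then
$$\mathsf E_{\mathbb N}(L_xL_{x'})=(1-\theta_a^2\omega)^{-n}(1-2\theta^2\omega)^{-n/2}. \tag{A.8}$$
The first factor comes from $Y_a$ and the covariates on $\mathcal L_1$. It follows from the identity $\mathsf E_{\mathbb N}(LL')=\det(\mathbf I-MM')^{-1/2}$ for single observations from $\mathrm N(0,\mathbf I+M)$ and $\mathrm N(0,\mathbf I+M')$. The second factor involves disjoint coordinates and equals $\mathsf E\exp(\theta^2\omega\sum_tu_{k_a,t}^2)$.

Expanding logarithms shows that the power series (A.8) is dominated coefficientwise by $(1-2\theta^2\omega)^{-n}$. All moments of $\omega$ are nonnegative, by symmetry. For $|v|\le1/2$ and $\tilde v=\operatorname{artanh}v$,
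$$\tfrac12\{(1-v)^{-n}+(1+v)^{-n}\}=\cosh^n(\tilde v)\cosh(n\tilde v)\le\cosh(2n\tilde v)\le\cosh(3nv).$$
It follows that
$$I_a\le\log\mathsf E\cosh(6\kappa\omega)=s\log\Big(1+\frac{\cosh6\kappa-1}d\Big).$$
Using $\cosh v-1\le v(e^v-1)/2$ and $s/d\le8\delta^2n/(\kappa p)$, we get
$$\sum_aI_a\le24\delta^2\,\frac{mn}p\,(e^{6\kappa}-1)=24\delta^2.$$
Lemma A.6 now gives $\mathcal R_n\ge c\theta$. Since $r_n^2\le1/(mn)+6\theta^2$, the claim follows. ∎

#### A.4.3 Proof of Theorem 3.3(ii)

Use unit noise variances, and set
$$q=\lceil100\bar c\rceil,\qquad \kappa=n\theta^2=\frac{\log n}{100(q+3)},\qquad \gamma=\min\{\theta^{3/2},\ \theta^2p/m\}.$$
In (A.6), take
$$H_a=\gamma x_az_a^\top+\theta z_a\iota_{k_a}^\top.$$
Unit $k_a$ now affects unit $j_a$ through $\mathcal L_2$ and then $\mathcal L_1$.

*Step 1: the anchor restrictions.* The $(j_a,k_a)$ entries of $H^\pm$ and $(H^\pm)^2$ vanish. That of $(H^\pm)^3$ equals
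$$\pm\theta_a\theta\gamma(s^2+\zeta_a),\qquad \zeta_a=\sum_{a'\ne a}(x_a^\top x_{a'})(z_{a'}^\top z_a).$$
Modify $H^\pm$ by placing $\mp\theta_a\theta\gamma\zeta_a$ in position $(j_a,k_a)$. Its higher powers are unchanged, because column $j_a$ and row $k_a$ are zero. The anchor restrictions then hold exactly, with
$$\rho=\pm\theta^2s^2\gamma/K,\qquad |\rho|\asymp\gamma.$$

On the event (A.7), the unmodified row and column sums are at most
$$\max\{\theta s,\ \theta\bar N,\ \gamma s\bar N\}\le12\delta+o(1).$$
Since $|\zeta_a|\le s^2\bar N$, the added entries are at most $\gamma\bar N=o(1)$ in absolute value. The modified laws therefore belong to $\mathcal P$.

Sign symmetry gives $\mathsf E\zeta_a^2=(m-1)(s/d)^2$. By joint convexity, the divergence between a modified mixture and its unmodified version is at most
$$\frac n2\,\theta^4\gamma^2m^2(s/d)^2\le n\gamma^2\le n\theta^3\to0.$$
It remains to show that $\sum_aI_a\to0$ for the unmodified mixtures.

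*Step 2: reduction to overlaps.* Fix $a$ and drop it from the patterns. Apart from independent noise, $(U,Y_a,Y_*^{(a)})$ consists of three samples:
$$\begin{aligned}
\mathcal D_1&=(u_{\mathcal L_1,t},\ \pm\theta_ax^\top u_t+\nu_{j_a,t})_{t\le n},\\
\mathcal D_2&=(u_{\mathcal L_2,t},\ \gamma x_{\mathcal L_1}z^\top u_t+\nu_{\mathcal L_1,t})_{t\le n},\\
\mathcal D_3&=(u_{k_a,t},\ \theta z_{\mathcal L_2}u_{k_a,t}+\nu_{\mathcal L_2,t})_{t\le n}.
\end{aligned}$$
They are independent given $(x,z)$, and $(x,\mathcal D_1)$ is independent of $(z,\mathcal D_3)$. Therefore
$$I_a\le I(\mathcal D_1;\mathcal D_2,\mathcal D_3)\le I(\mathcal D_1,\mathcal D_3;\mathcal D_2)\le\mathsf E\operatorname{KL}(\mathrm P_{\mathcal D_2\mid\mathcal D_1,\mathcal D_3}\|\mathbb N).$$

Draw $x,x'$ independently from the posterior given $\mathcal D_1$, and $z,z'$ from the posterior given $\mathcal D_3$. The two pairs are independent. Let $L_{x,z}$ be the likelihood ratio of $\mathcal D_2$, and put $g=\gamma^2x^\top x'$. Jensen's inequality gives $I_a\le\log\mathsf E\mathcal K$, where
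$$\mathcal K=\mathsf E_{\mathbb N}(L_{x,z}L_{x',z'})=\big\{\mathsf E_u\,e^{g(z^\top u)(z'^\top u)}\big\}^n=\{(1-g\,z^\top z')^2-g^2s^2\}^{-n/2}.$$

Let $N_x$ count the common support points of $x,x'$, and define $N_z$ likewise. Both are at most $s$. Since $\gamma^2s^2\le\theta\to0$ and $n\gamma^2s\le\kappa$,
$$\log\mathcal K\le2n\gamma^2N_xN_z+n\gamma^4s^2N_x^2\le3\kappa N_x.$$
The inequality $e^v-1\le ve^v$ now gives
$$I_a\le\big(2n\gamma^2\,\mathsf EN_z+n\gamma^4s^2\big)\,\mathsf E\big(N_x^2e^{3\kappa N_x}\big). \tag{A.9}$$

*Step 3: the overlaps are small.* Fix $i$ groups, and let $J$ list the positions of the true pattern in them. The probability that $x,x'$ have the same positions in all these groups is
$$\mathsf E\sum_j\mathrm P(J=j\mid\mathcal D_1)^2.$$
By Jensen's inequality, this can only increase if the pattern in the other groups is revealed.

Subtract the contribution of those groups from $\mathcal D_1$. The resulting sample and the pattern in the $i$ chosen groups are jointly independent of the revealed part. Let $\varphi_j$ be the posterior probability of $J=j$ based on this sample. Let $L$ be the likelihood ratio of this sample with respect to $\mathbb N$, given the pattern in the chosen groups. Gaussian integration gives, for large $n$,
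$$\mathsf E_{\mathbb N}L^q=\{1-q(q-1)\theta_a^2i\}^{-n/2}\le e^{q^2\kappa i}.$$

Under $\mathbb N$, let the pattern have its prior law, independently of the sample. Then $\mathsf E_{\mathbb N}\varphi_J=d^{-i}$. Since $\varphi_J\le1$, Hölder's inequality gives
$$\mathsf E\sum_j\varphi_j^2=\mathsf E\varphi_J=\mathsf E_{\mathbb N}(L\varphi_J)\le\pi^i,\qquad \pi:=e^{q\kappa}d^{-1+1/q}.$$
A union bound over the chosen groups yields $\mathrm P(N_x\ge i)\le(s\pi)^i$. The same calculation applies to $\mathcal D_3$, with $\theta$ in place of $\theta_a$, and gives $\mathsf EN_z\le s\pi$.

Put $\bar\pi=s\pi e^{3\kappa}$. By construction, $d^{1/q}\le n^{0.01}$ and $e^{(q+3)\kappa}=n^{0.01}$. Also $s/d\le n/p$ for large $n$. Hence $\bar\pi\le n^{1.02}/p\to0$, and
$$\mathsf E\big(N_x^2e^{3\kappa N_x}\big)\le\sum_{i\ge1}i^2\bar\pi^i\le C\bar\pi.$$

*Step 4: conclusion.* Insert these bounds in (A.9). Using $m\gamma\le\theta^2p$, $\gamma\le\theta^{3/2}$ and $s\le1/\theta$, we obtain
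$$\sum_aI_a\le Cmn\big(\gamma^2\bar\pi^2+\gamma^4s^2\bar\pi\big)\le C\Big(\frac{\kappa^{7/4}n^{1.29}}p+\kappa^{9/4}n^{-0.23}\Big).$$
This tends to zero because $p\ge n^{4/3}$. Lemma A.6 and Step 1 give $\mathcal R_n\ge c\gamma$. ∎

#### A.4.4 Proofs of the Corollaries

*Proof of Corollary 3.1.* By (A4), $h=\lceil\log P_n\rceil$ is admissible for large $n$. It gives $\lambda/\sqrt h\le n^{-1/2}$. Under (a), $\sigma_n=O(n^{-1/2})$, so Theorem 3.1 and the interval (4) give (b) and (c).

Conversely, either (b) or (c) implies $\mathcal R_n=O(n^{-1/2})$; for (c), use the midpoint of the interval. Theorem 3.3(i) then gives $r_n=O(n^{-1/2})$, which is equivalent to (a). ∎

*Proof of Corollary 3.2.* Theorem 3.2 gives $\mathcal R_n\lesssim r_n+\lambda^{3/2}$. In the first stated range, $\log P_n\asymp\log n$ and $n+p\asymp p$, and the minimum in Theorem 3.3(ii) is of order $\lambda^{3/2}$. The two parts of that theorem give the matching lower bound. The last assertion needs only part (i). ∎

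## B Supplementary Discussions

### B.1 Fixed Effects and Serial Dependence

Unit fixed effects can be removed by differencing disjoint pairs of periods and dividing by $\sqrt2$. The resulting $\lfloor n/2\rfloor$ observations satisfy (A1), possibly with a larger sub-Gaussian constant.

Suppose instead that $(u_t,\varepsilon_t)$ is strictly stationary and absolutely regular with coefficients $\beta_{\rm mix}(g)$, and that its one-period law is as in (A1). Keep every $g$-th period. The retained sample is within total variation distance $(n/g)\beta_{\rm mix}(g)$ of an independent sample (see Yu, 1994). If this distance vanishes, Theorems 3.1 and 3.2 hold with $\lfloor n/g\rfloor$ in place of $n$, including in (A4). Under geometric mixing, this costs only logarithmic factors.

### B.2 Remaining Questions

For $m\asymp p$ and polynomially growing $p\ge n^{4/3}$, our results give
$$\frac{\log n}n\lesssim\mathcal R_n\lesssim\Big(\frac{\log n}n\Big)^{3/4}.$$
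The construction in Section A.4.3 weakens in this range because its middle layer reaches the bound on row sums. We do not know the exact rate.

We also do not know whether root-$n$ inference throughout the range $p=O(mn)$ is possible in polynomial time. The constraints (2) resemble planted submatrix detection, for which Ma and Wu (2015) establish conditional computational barriers. No such barrier is proved here for the spatial parameter.
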